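\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mv}{\mathsf{Mv}}
\newcommand{\vm}{\mathsf{vM}}
\newcommand{\vmv}{\mathsf{vMv}}
\DeclareMathOperator*{\Exp}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}

\title{A short proof of quantum lower bounds for\\
matrix-vector products over finite fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

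\begin{document}
\maketitle

\begin{abstract}
Childs, Hung, and Li showed that a bounded-error quantum algorithm needs
$\Omega(n)$ matrix-vector products to compute the trace, determinant, or rank
of an $n\times n$ matrix over a finite field, to solve a linear system with
that matrix, or to distinguish rank $n$ from rank at most $n/2$. We give a
short, self-contained proof of these bounds, with explicit constants that do
not depend on the field. It also covers the rank bounds for rectangular
matrices and under the promise that the nullity is $0$ or $1$. The trace bound
follows from orthogonality of characters. The others follow from one identity:
to a $t$-query algorithm, a uniformly random matrix looks exactly like a signed
mixture, of total absolute weight at most $16$, of matrices of rank at most
$2t$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many algorithms in linear algebra use a matrix only by applying it to vectors.
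The \emph{matrix-vector product} ($\mv$) model measures the cost of such an
algorithm by the number of times it evaluates the map $x\mapsto Mx$. Since $n$
evaluations reveal a matrix with $n$ columns, the basic question about any
problem is whether it can be solved with substantially fewer. Classical bounds
in this model were given by Sun, Woodruff, Yang, and Zhang \cite{SWYZ19} and by
Braverman, Hazan, Simchowitz, and Woodworth \cite{BHSW20}. Rashtchian,
Woodruff, and Zhu \cite{RWZ20} considered the related $\vmv$ model, in which a
query returns $y^\top Mx$.

Childs, Hung, and Li \cite{CHL21} proved that over a finite field, queries in
superposition give no asymptotic advantage for the trace, the determinant,
linear systems, or rank testing. Their trace bound uses the
representation-theoretic analysis of coset identification by Copeland and
Pommersheim \cite{CP21}. Their other bounds use the polynomial method
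\cite{BBC01}, following the lower bound of van Apeldoorn and Gribling
\cite{vAG18} for distinguishing square matrices of nullity $0$ and $1$. That
argument has two substantial steps. First, one counts subspaces to show that
the average acceptance probability on matrices of nullity $d$ is a polynomial
in $q^d$. Second, following Koiran, Nesme, and Portier \cite{KNP07}, one bounds
the degree of this polynomial by studying the complex roots of its first two
derivatives. In \cite{CHL21}, rank testing needs a new version of the second
step, and linear systems need a further randomized reduction.

More recently, Childs \cite{Chi26} and, independently, Augustino et al.\
\cite{ACF26} proved quantum lower bounds for real matrices. Both start from the
observation that the output probabilities of a $t$-query algorithm contain only
Fourier frequencies of rank at most $2t$. Over finite fields, the corresponding
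fact about amplitudes underlies the trace bound of \cite{CHL21}. We start from
the same observation, and we take the term \emph{Fourier rank} from
\cite{ACF26}.

In communication complexity, Sherstov and Storozhenko \cite{SS24} proved tight
bounds for distinguishing any two ranks over a finite field. They analyze
character averages over matrices of each fixed rank, and combine them with a
dual object built from the Cauchy binomial theorem and a correcting polynomial.
The weights that we use below are also, up to normalization, the coefficients
in that theorem.

\paragraph{Contributions.}
We give a simpler proof of the linear algebra lower bounds of \cite{CHL21}. For
every finite field $\Fq$ and all $m\ge n\ge1$, we show that a quantum algorithm
making $t$ queries to the $\mv$ oracle
\begin{itemize}
\item needs $t\ge n/2$ to compute the trace of an $n\times n$ matrix with
  probability more than $1/q$;
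\item needs $t>(n-10)/4$ to distinguish $m\times n$ matrices of rank $n$ from
  those of rank $n-1$, and hence to compute the rank or (for $m=n$) the
  determinant;
\item needs $t>n/2-4$ to output the solution of $Mx=b$ for invertible
  $M\in\Fq^{n\times n}$, for any fixed $b\ne0$; and
\item needs $t>n/28$ to distinguish $m\times n$ matrices of rank $n$ from those
  of rank at most $n/2$.
\end{itemize}
The last three statements assume success probability at least $2/3$ on every
valid input. We also show that distinguishing any two ranks $r<s$ with this
success probability needs $t>r/4-3$, which improves the last constant for large
$n$. We do not revisit the quantum algorithms or the classical $\vmv$ bounds of
\cite{CHL21}.

The trace bound is a direct calculation with the Fourier rank observation. The
new step concerns the other three bounds. Let $X_j$ be a sum of $j$ independent
random outer products. A character of rank $k$ has mean exactly $q^{-jk}$ on
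$X_j$. So if a function has Fourier rank at most $D$, its mean on $X_j$ is its
mean on a uniform matrix plus $D$ geometric sequences in $j$. A fixed
combination of $j=0,\dots,D$ cancels these sequences, and its weights are
bounded by an absolute constant. Consequently, \emph{a nonnegative function of
low Fourier rank that is small on low-rank matrices is small on average over
full-rank matrices}. Each of the three bounds comes from choosing one such
function (Table~\ref{tab:main}). We need no subspace counting, no lower bound
on the degree of a polynomial, and no representation theory beyond additive
characters.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|L{30mm}|L{56mm}|L{62mm}|}
\hline
Problem & Proof in \cite{CHL21} & Proof here\\
\hline
Trace & Coset identification \cite{CP21}
  & Orthogonality of characters (Theorem~\ref{thm:trace})\\
Nullity $0$ or $1$, determinant
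  & Polynomial in $q^d$ \cite{vAG18} and a degree bound \cite{KNP07}
  & Extrapolate the squared effect of erasing a column
    (Theorem~\ref{thm:null})\\
Linear systems & Random padding and the previous row
  & Extrapolate the success probability (Theorem~\ref{thm:linear})\\
Rank testing & Polynomial in $q^d$ and a second degree bound
  & Extrapolate a power of the acceptance probability
    (Theorem~\ref{thm:rank})\\
\hline
\end{tabular}
\caption{The two proofs of the $\Omega(n)$ lower bounds over $\Fq$.
``Extrapolate'' means one application of Corollary~\ref{cor:main}.}
\label{tab:main}
\end{table}

The ingredients of this step are old. The formula for the mean of a character
is the standard fact that the analytic rank of a bilinear form is its rank (see
\cite{GW11}). The cancellation is Richardson extrapolation \cite{RG27}, whose
stability on geometric nodes is familiar from Romberg integration. Comparing a
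family of degenerate oracles with its uniform limit is also the idea behind
Zhandry's small-range distributions \cite{Zha12}. Our contribution is to
extrapolate along the walk $X_j$, whose character averages are monomials, and
then to pass to full-rank matrices by positivity.

\paragraph{Open questions.}
Two questions are not settled by our argument.
\begin{itemize}
\item What are the optimal leading constants? For example, our bounds place the
  complexity of distinguishing nullity $0$ from nullity $1$ between roughly
  $n/4$ and $n$.
\item Is there a similar extrapolation over $\mathbb{R}$? Rank testing for real
  matrices is listed as an open problem in \cite{Chi26}.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the model and Fourier rank.
Section~\ref{sec:extrapolation} proves the extrapolation identity.
Section~\ref{sec:linear-algebra} derives the four lower bounds.

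\section{Preliminaries}\label{sec:prelim}

\subsection{The quantum query model}

Let $\Fq$ have characteristic $p$, and let
$e(z):=\exp(2\pi i\,\mathrm{Tr}_{\Fq/\mathbb{F}_p}(z)/p)$. For $z\in\Fq^k$ and
a uniformly random $y\in\Fq^k$, we have $\Exp_y e(y^\top z)=\one[z=0]$. The
characters of the additive group $\Fq^{m\times n}$ are
\[
  \chi_Z(M):=e\bigl(\tr(Z^\top M)\bigr),\qquad Z\in\Fq^{m\times n}.
\]
The mean of $\chi_Z$ on a uniformly random matrix is $\one[Z=0]$. We write
$\row(M)$ and $\col(M)$ for the row and column spaces of $M$.

The $\mv$ oracle for $M\in\Fq^{m\times n}$ is the unitary
$\ket{x,y}\mapsto\ket{x,y+Mx}$, where $x\in\Fq^n$ and $y\in\Fq^m$. The Fourier
transform turns translation by $z$ into multiplication of $\ket{y}$ by
$e(y^\top z)$. Conjugating the oracle by the Fourier transform on its second
register therefore gives the phase oracle
\begin{equation}\label{eq:phase}
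  \ket{x,y}\mapsto e(y^\top Mx)\ket{x,y}=\chi_{yx^\top}(M)\ket{x,y}.
\end{equation}
A $t$-query algorithm alternates $t$ oracle calls with unitaries that do not
depend on $M$, and then measures. Its output probabilities are defined for
every $M$, including matrices that violate a promise. \emph{Bounded error}
means success probability at least $2/3$ on every valid input.

We recall from \cite{CHL21} why the form of the oracle is unimportant. The
$\vm$ oracle $\ket{x,y}\mapsto\ket{x+M^\top y,y}$ also becomes
\eqref{eq:phase}, under the Fourier transform on its first register. The $\vmv$
oracle $\ket{x,y,a}\mapsto\ket{x,y,a+y^\top Mx}$ becomes multiplication by
$e(ay^\top Mx)$, under the Fourier transform on its last register. This gives
\eqref{eq:phase} when $a=1$, and conversely it is \eqref{eq:phase} applied to
$x$ and $ay$. So all our bounds hold in all three models. We may also transpose
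the input, and \emph{we assume $m\ge n\ge1$ from now on}. As $n$ queries
determine $M$, every $\Omega(n)$ bound below is tight up to a constant factor.

\subsection{Fourier rank}

\begin{definition}
A function $f\colon\Fq^{m\times n}\to\mathbb{C}$ has \emph{Fourier rank at most
$D$} if it is a linear combination of characters $\chi_Z$ with $\rank Z\le D$.
\end{definition}

Linear combinations and complex conjugation preserve this property. Since
$\chi_Z\chi_{Z'}=\chi_{Z+Z'}$, bounds on Fourier rank add under multiplication.
Since $\chi_Z(GMH)=\chi_{G^\top ZH^\top}(M)$, the function $M\mapsto f(GMH)$
has Fourier rank at most that of $f$, for any fixed matrices $G,H$ of
compatible sizes.

The next lemma is the finite field form of \cite[Lemma~3.1]{Chi26}; see also
\cite{ACF26}.

\begin{lemma}\label{lem:2t}
The probability of any output of a $t$-query algorithm, as a function of $M$,
has Fourier rank at most $2t$.
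\end{lemma}

\begin{proof}
The initial amplitudes are constants. A query \eqref{eq:phase} multiplies each
amplitude by a character of rank at most $1$, and the other unitaries take
linear combinations. So the final amplitudes $\alpha(M)$ have Fourier rank at
most $t$. A probability is a sum of terms $\alpha(M)\overline{\alpha(M)}$.
\end{proof}

\section{Extrapolation from low-rank matrices}\label{sec:extrapolation}

Let $u_1,u_2,\ldots\in\Fq^m$ and $v_1,v_2,\ldots\in\Fq^n$ be independent and
uniformly random, and set
\[
  X_j:=u_1v_1^\top+\dots+u_jv_j^\top,\qquad X_0:=0.
\]
Thus $\rank X_j\le j$. Let $X_\infty$ be a uniformly random matrix in
$\Fq^{m\times n}$. We will use the estimate
\begin{equation}\label{eq:quarter}
  \prod_{k\ge1}(1-q^{-k})\ \ge\ \frac12\Bigl(1-\sum_{k\ge2}2^{-k}\Bigr)
  =\frac14 .
\end{equation}

\begin{lemma}[Extrapolation]\label{lem:extrapolation}
For every integer $D\ge0$ there are real numbers $c_0,\dots,c_D$ with
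$\sum_j|c_j|\le16$ such that every $f$ of Fourier rank at most $D$ satisfies
\begin{equation}\label{eq:identity}
  \Exp f(X_\infty)=\sum_{j=0}^D c_j\Exp f(X_j).
\end{equation}
\end{lemma}

\begin{proof}
Define the $c_j$ by
\[
  w(z):=\prod_{k=1}^D\frac{z-q^{-k}}{1-q^{-k}}=\sum_{j=0}^Dc_jz^j .
\]
By linearity, it suffices to check \eqref{eq:identity} for $f=\chi_Z$ with
$k:=\rank Z\le D$. Averaging first over $u_1$ gives
$\Exp e(u_1^\top Zv_1)=\Pr[Zv_1=0]=q^{-k}$, so $\Exp\chi_Z(X_j)=q^{-jk}$ by
independence. The right side of \eqref{eq:identity} is therefore
$w(q^{-k})=\one[k=0]$, which equals the left side. Finally, expanding the
product and using $1+x\le(1-x)^{-1}$ and \eqref{eq:quarter},
\[
  \sum_j|c_j|\le\prod_{k=1}^D\frac{1+q^{-k}}{1-q^{-k}}
  \le\prod_{k=1}^D(1-q^{-k})^{-2}\le16. \qedhere
\]
\end{proof}

\begin{corollary}\label{cor:main}
If $f\colon\Fq^{m\times n}\to[0,\infty)$ has Fourier rank at most $D$, then its
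mean over the matrices of rank $n$ satisfies
\[
  \Exp_{\rank M=n}f(M)\ \le\ 64\max_{0\le j\le D}\Exp f(X_j).
\]
\end{corollary}

\begin{proof}
The columns of $X_\infty$ are linearly independent with probability
$\prod_{i=0}^{n-1}(1-q^{i-m})\ge1/4$. Since $f\ge0$, the left side is at most
$4\Exp f(X_\infty)$. Now apply Lemma~\ref{lem:extrapolation}.
\end{proof}

In two of the applications we use that $X_j$ rarely spans a given vector. For
fixed nonzero $b\in\Fq^m$ and $b'\in\Fq^n$,
\begin{equation}\label{eq:span}
  \Pr[b\in\col(X_j)]\le q^{j-m},\qquad \Pr[b'\in\row(X_j)]\le q^{j-n}.
\end{equation}
Indeed, $\col(X_j)$ lies in the span of $u_1,\dots,u_j$, and each of their
$q^j-1$ nontrivial linear combinations equals $b$ with probability $q^{-m}$.
The same reasoning with $v_1,\dots,v_j$ gives the second bound.

\section{Linear algebra over finite fields}\label{sec:linear-algebra}

We treat the trace, the null space and determinant, linear systems, and rank
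testing in turn. The proofs of the four theorems are independent of one
another.

\subsection{Trace}

As in \cite{CHL21}, the obstruction is that the identity matrix has rank $n$.

\begin{theorem}\label{thm:trace}
An algorithm that makes $t<n/2$ queries to a uniformly random
$M\in\Fq^{n\times n}$ outputs $\tr M$ with probability at most $1/q$.
\end{theorem}

\begin{proof}
Let $P_s(M)$ be the probability of outputting $s\in\Fq$. We have
\[
  \one[\tr M=s]=\frac1q\sum_{c\in\Fq}e(-cs)\,\chi_{cI}(M).
\]
For $c\ne0$, the matrix $-cI$ has rank $n>2t$, so $\Exp[P_s\,\chi_{cI}]=0$ by
Lemma~\ref{lem:2t}. Only $c=0$ contributes, and the success probability is
$\sum_s\Exp\bigl[P_s(M)\one[\tr M=s]\bigr]=\frac1q\sum_s\Exp P_s\le\frac1q$.
\end{proof}

\subsection{Null space}

Erasing the last column always lowers the rank of a full-rank matrix, but it
rarely lowers the rank of $X_j$ when $j$ is small. We extrapolate the effect of
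this operation.

\begin{lemma}\label{lem:null}
Let $P\colon\Fq^{m\times n}\to[0,1]$ have Fourier rank at most $2t$, and let
$a_r$ be its mean over the matrices of rank $r$. Then
$|a_n-a_{n-1}|\le8q^{2t-n/2}$.
\end{lemma}

\begin{proof}
Let $a(M):=\Exp_{G,H}P(GMH)$, where $G$ and $H$ are independent uniformly
random invertible matrices. Then $a(M)=a_{\rank M}$, and $a$ has Fourier rank
at most $2t$. Put $J:=\mathrm{diag}(1,\dots,1,0)$ and
\[
  f(M):=\bigl(a(M)-a(MJ)\bigr)^2 .
\]
This function takes values in $[0,1]$ and has Fourier rank at most $4t$.

The space $\row(MJ)$ is the image of $\row(M)$ under a projection whose kernel
is spanned by the last standard basis vector $e_n$. Hence
$\rank MJ=\rank M-\one[e_n\in\row(M)]$. So $f(M)=(a_n-a_{n-1})^2$ whenever $M$
has rank $n$, and $f(M)=0$ unless $e_n\in\row(M)$. Corollary~\ref{cor:main} and
\eqref{eq:span} give $(a_n-a_{n-1})^2\le64q^{4t-n}$.
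\end{proof}

\begin{theorem}\label{thm:null}
Deciding with bounded error whether $M\in\Fq^{m\times n}$ has rank $n$ or rank
$n-1$, promised that one of these holds, requires $t>(n-10)/4$ queries.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:null} to the acceptance probability. Since
$|a_n-a_{n-1}|\ge1/3$, we get $q^{n-4t}\le576<2^{10}$, so $n-4t<10$.
\end{proof}

The rank answers this question, and for a square matrix so does the
determinant.

\begin{corollary}
Over $\Fq$, the bounded-error quantum query complexity of computing the rank of
a matrix, or of deciding whether it has full rank, is linear in its smaller
dimension. That of computing an $n\times n$ determinant is $\Theta(n)$.
\end{corollary}

\subsection{Solving linear systems}

A system with a random low-rank matrix rarely has a solution, so no algorithm
can often find one. This statement extrapolates to invertible matrices.

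\begin{theorem}\label{thm:linear}
Fix a nonzero $b\in\Fq^n$. A $t$-query algorithm outputs $M^{-1}b$ with
probability at most $64q^{2t+1-n}$ when $M\in\Fq^{n\times n}$ is a uniformly
random invertible matrix. In particular, solving $Mx=b$ with bounded error
requires $t>n/2-4$ queries.
\end{theorem}

\begin{proof}
Let $P_x(M)$ be the probability of outputting $x$. For an arbitrary $M$, the
probability of outputting a solution is
\[
  f(M):=\sum_{x\in\Fq^n}P_x(M)\,\one[Mx=b]\in[0,1].
\]
Since $\one[Mx=b]=\Exp_y e(-y^\top b)\chi_{yx^\top}(M)$, the function $f$ has
Fourier rank at most $2t+1$. It vanishes unless $b\in\col(M)$, so
Corollary~\ref{cor:main} and \eqref{eq:span} give the first claim. Success
probability $2/3$ forces $q^{n-2t-1}\le96<2^7$, so $n-2t<8$.
\end{proof}

\subsection{Rank testing}

Here the acceptance probability is bounded on all low-rank matrices, and it
suffices to take a power of it.

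\begin{theorem}\label{thm:rank}
Let $0\le r<n$. Deciding with bounded error whether $M\in\Fq^{m\times n}$ has
rank $n$ or rank at most $r$ requires $t>r/14$ queries. In particular, for
$r=n/2$ it requires $t>n/28$.
\end{theorem}

\begin{proof}
Let $P(M)$ be the probability of answering ``rank $n$'', and suppose that
$14t\le r$. The function $f=P^7$ has Fourier rank at most $14t$. It is at least
$(2/3)^7$ on matrices of rank $n$, and at most $(1/3)^7$ on $X_j$ for every
$j\le14t$. Corollary~\ref{cor:main} gives $2^7\le64$, a contradiction.
\end{proof}

This completes the proof of the four lower bounds. Summing
Lemma~\ref{lem:null} gives a better leading constant, even when both ranks are
specified exactly.

\begin{corollary}
Let $0\le r<s\le n$ be integers. Deciding with bounded error whether
$M\in\Fq^{m\times n}$ has rank $r$ or rank $s$ requires $t>r/4-3$ queries.
\end{corollary}

\begin{proof}
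Define $a$ and $a_0,\dots,a_n$ from the acceptance probability as in
Lemma~\ref{lem:null}. For $1\le k\le n$, consider the function
$N\mapsto a(N\,[I_k\ \,0])$ on $\Fq^{m\times k}$, which pads $N$ with zero
columns. It has Fourier rank at most $2t$ and equals $a_{\rank N}$. So
Lemma~\ref{lem:null} gives $|a_k-a_{k-1}|\le8q^{2t-k/2}$, and
\[
  \frac13\le|a_s-a_r|\le\sum_{k>r}8q^{2t-k/2}
  =\frac{8q^{2t-r/2}}{\sqrt q-1}<20q^{2t-r/2}.
\]
Thus $q^{r/2-2t}<2^6$, and $r/2-2t<6$.
\end{proof}

\end{document}
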